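# Asynchronous Agents with Transfinite Knowledge: Stabilisation, Strategies, and the Limits of the Knowledge-Based Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge-based subset construction gives a sound but incomplete test for the abilities of agents with perfect recall. Each repetition adds one order of mutual knowledge. We determine how far this hierarchy extends, for knowledge derived from the agents' observations. If the agents move in lockstep, it closes by stage $\omega$. In finite asynchronous multi-agent systems, the closing stages are exactly the ordinals up to and including the Church–Kleene ordinal.

The transfinite levels matter for strategic ability. For invariance objectives, the least orders of knowledge with which coalitions win are exactly the computable ordinals. Moreover, there is a fixed finite game, with a fixed ATL\* objective, in which perfect-recall ability is determined by the knowledge with which the agents enter the game, but by no computable order of that knowledge. Finally, stabilisation after finitely many rounds is undecidable, and perfect-recall model checking remains undecidable on systems that are stable from the start. All lower bounds use two coalition agents and at most one opponent.

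## 1 Introduction

Agents that cooperate under partial observation act on what they know, including what they know about each other's knowledge. In a finite-state system one might expect this regress to be short. We show that, without a common clock, it can be as long as computability theory allows.

**Knowledge and strategic ability.** The formula $\langle\!\langle A\rangle\!\rangle\gamma$ of ATL\* [3] says that coalition $A$ can enforce $\gamma$. With imperfect information and perfect recall, checking it is undecidable [4]. Gurov et al. [1] approach the problem for asynchronous multi-agent systems (AMAS) through a knowledge-based subset construction. The local states of an agent are replaced by the sets of global states that it considers possible, and one searches the result for a memoryless strategy.

The result is again an AMAS, so the construction can be repeated, as in its synchronous original [2]. Round $k$ supplies knowledge of order $k$. This is the obvious way to reduce the incompleteness of the method, and it raises three questions. When does the repetition stabilise? How many orders can a coalition need? Does stabilisation settle the model checking problem?

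**Contribution.** We answer all three by continuing the hierarchy through the ordinals. Our hierarchy is defined from the sequences of local states that the agents observe. Its finite levels are exactly the iterates of [1] on *plain* systems, in which agents notice the events they take part in and choices only affect whether the system fails. All our examples of ranks and orders are plain. Write $\mathrm{CK}=\omega_1^{\mathrm{CK}}$ for the least non-computable ordinal.

- The stages at which the hierarchies of finite AMAS stabilise are exactly the ordinals $\le\mathrm{CK}$. For lockstep systems the bound is $\omega$ (Theorems 2 and 7).
- If knowledge of some order wins an invariance objective, then the least such order is computable, and every computable ordinal occurs. Whether some order wins is $\Pi^1_1$-complete (Theorems 2, 7 and 8).
- In one fixed finite game, the perfect-recall truth of $\langle\!\langle1,2\rangle\!\rangle\mathrm{FG}\neg p$ is determined by the agents' initial knowledge of order $\mathrm{CK}$, and by no smaller order (Theorem 9). This cannot happen for an invariance objective (Proposition 10).
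- Stabilisation at a finite stage is $\Sigma^0_1$-complete, already for two lockstep agents without choices (Theorem 11).
- Perfect-recall ability for invariance is $\Pi^0_1$-complete on lockstep systems that are stable at stage $0$ (Theorem 12).

**Related work.** The subset construction for games goes back to Reif [5]. Finite-order knowledge in finite environments was analysed by van der Meyden [6], who also proved that common knowledge under asynchronous perfect recall is undecidable. Gurov, Goranko and Lundberg [2] iterate the multi-agent construction, which stabilises on some games and diverges on others. We know of no earlier result on deciding which case holds.

Transfinite knowledge hierarchies are known for abstract infinite structures [7, 8], and transfinite reasoning occurs in infinite dialogues and games [9, 10]. Our systems have finitely many states and choices. The closest technical predecessor is the work of Khoussainov and Minnes [11] on automatic structures of high Scott rank and automatic well-founded relations of arbitrarily large computable height. Here we must control bisimilarity, in both directions of every edge and on all histories of the system. The idea of showing two players the two sides of a transduction comes from consensus games [12].

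Berwanger, Kaiser and Puchala [13] obtain decidability, for observable objectives, when finitely many epistemic models arise up to homomorphic equivalence. Theorem 12 shows that finiteness up to bisimilarity is not enough. It can also be read as an undecidability result for constraints on automatic structures, a subject classified in [14], under a strong additional restriction on the structure. Theorem 11 uses Kari's nilpotency theorem [15], whose tilings Gillibert [16] applied in a similar way to automaton semigroups.

## 2 Asynchronous Systems and Strategies

We recall the model of [1, 17], and then introduce a convenient way to describe examples.

### 2.1 Asynchronous Multi-Agent Systems

**Definition 1 (AMAS).** An AMAS has finitely many agents. Each agent has a finite set of local states labelled with propositions, an initial state, a finite set of events that it *owns*, and local transitions labelled with these events. At each local state it has a *repertoire*, which is a nonempty family of nonempty sets of its events, called *choices*.

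A global state is a reachable tuple of local states. In each step every agent selects a choice. Any event that lies in the choices of all its owners may then occur. Its owners take local transitions labelled with it, and the other agents stay where they are. If there is no such event, the system takes a silent loop. We assume that an event selected by all its owners can be executed.

A *history* $h$ is the sequence of global states along a finite initial path, with consecutive repetitions removed. The *view* $\mathrm{view}_i(h)$ is the sequence of local states of $i$ along $h$, again without consecutive repetitions. A perfect-recall strategy of $i$ maps each view to a choice available at its last local state. We write $S\models_{\mathrm{iR}}\langle\!\langle A\rangle\!\rangle\gamma$ if the agents in $A$ have such strategies all of whose infinite outcomes satisfy $\gamma$.

An *invariance formula* has the form $\langle\!\langle A\rangle\!\rangle\mathrm G\,\beta$ with $\beta$ propositional. The standard and reactive outcome semantics of [1] agree on invariance formulas. They also agree when each opponent has a single choice at every state. Only these two cases occur below.

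**Definition 2 (Plain and lockstep systems).** An AMAS is *plain* if:

1. every local transition changes the local state, and
2. an event that lies in some but not all choices of a repertoire can lead only to a distinguished sink $\mathit{fail}$, which shares no local state with any other global state.

It is *lockstep* if every step that changes the global state changes all local states.

### 2.2 Arenas

An *arena* is a finite directed graph without loops. It comes with an initial vertex, propositions on vertices, two observation maps $o_1,o_2$ on vertices, and a finite set $D$ of choices. Each edge is either *free* or *guarded* by a subset of $D^2$. A guarded edge can be taken only if the pair of choices of agents 1 and 2 lies in its guard.

An arena denotes an AMAS with three agents. The local states of agents 1 and 2 are their observations. Those of the third agent, the *referee*, are the vertices.

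- A free edge is an event owned by the referee and by the agents whose observation it changes. These agents include it in all their choices at its source.
- A guarded edge $e$ gives an event $(e,d_1,d_2)$ for each pair in its guard. All three agents own it, and agent $i$ includes it in choice $d_i$ at its source.
- The referee has one choice at each vertex, consisting of the events of the outgoing edges.

To keep choices nonempty, each agent adds to all its choices a dummy event, shared with an agent that never selects it. The global states correspond to the reachable vertices. The system is plain if all guarded edges lead to a sink $\mathit{fail}$ that has observations of its own. We put $\varphi_{\mathrm{safe}}=\langle\!\langle1,2\rangle\!\rangle\mathrm G\neg\mathit{fail}$.

We say that the referee *shows* a letter to agent $i$ when the observation of $i$ becomes that letter together with a bit that flips each time. An agent thus learns exactly the word shown to it. It does not notice letters shown only to the other agent.

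## 3 Reasoning About Higher-Order Knowledge

### 3.1 The Knowledge Hierarchy

**Definition 3 (Knowledge of order $\alpha$).** For each ordinal $\alpha$ we define an equivalence $\simeq_\alpha$ on the views of each agent, and an equivalence $\equiv_\alpha$ on histories.

- $x\simeq_0y$ if $x$ and $y$ end in the same local state.
- $h\equiv_\alpha h'$ if $\mathrm{view}_i(h)\simeq_\alpha\mathrm{view}_i(h')$ for every agent $i$.
- $x\simeq_{\alpha+1}y$ if the histories with view $x$ and those with view $y$ meet the same $\equiv_\alpha$-classes.
- At a limit ordinal, $\simeq_\alpha$ is the intersection of the earlier relations.

These relations decrease with $\alpha$. For finite $\alpha$ they have finitely many classes. Once $\equiv_\alpha$ equals $\equiv_{\alpha+1}$, it never changes again.

**Definition 4 (Rank and order).** The *rank* $\mathrm{rk}(S)$ is the least $\alpha$ such that $\equiv_\alpha$ equals $\equiv_{\alpha+1}$. A strategy *has order $\alpha$* if it is constant on $\simeq_\alpha$-classes. For $\varphi=\langle\!\langle A\rangle\!\rangle\gamma$, we let $\mathrm{ord}(S,\varphi)$ be the least $\alpha$, if any, such that $A$ can enforce $\gamma$ with strategies of order $\alpha$.

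In an arena, the referee's view is the whole history. Its relation $\simeq_0$ therefore compares last vertices, and its relation $\simeq_{\alpha+1}$ is $\equiv_\alpha$. Induction on $\alpha$ gives the following rule, which we use without further mention:

> In an arena, $h\equiv_\alpha h'$ iff $h$ and $h'$ end in the same vertex and $\mathrm{view}_i(h)\simeq_\alpha\mathrm{view}_i(h')$ for $i=1,2$.

### 3.2 Iterated Expansion

The *expansion* of [1] gives agent $i$ sets of global states as its new local states. The initial set is the closure of the initial state under steps in which $i$ takes no part. Given a set $X$ and a choice, one collects the states reached from $X$ by events of that choice, closes the result in the same way, and splits it according to the local state of $i$. An event of the choice leads from $X$ to one of the parts if it leads from a member of $X$ to a member of that part. Repertoires are inherited.

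Let $S^{(k)}$ be the result of expanding all agents $k$ times.

**Proposition 1.** *Let $S$ be plain. The histories and views of $S^{(k)}$ correspond bijectively to those of $S$. Two views lead to the same local state of $S^{(k)}$ iff they are $\simeq_k$-equivalent.*

*Proof.* The case $k=0$ is the definition. Consider one expansion. By the first plainness condition, agent $i$ takes part in a step exactly when its view grows. By the second, a part with a given local state does not depend on the choice that produced it. Hence each view $x$ leads to a unique set. By induction on $x$, this set consists of the last states of the histories with view $x$.

A step of $S^{(1)}$ projects to a step of $S$, since every owner of the event takes a local transition of $S$. Conversely, a step of $S$ lifts, since the current global state belongs to the current set of every agent. So histories and views correspond, and $S^{(1)}$ is again plain.

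Now apply this to $S^{(k)}$, whose global states are the $\equiv_k$-classes by induction. The local state reached by $x$ in $S^{(k+1)}$ is the set of $\equiv_k$-classes of histories with view $x$, as required. ∎

For plain systems, then, the memoryless strategies of $S^{(k)}$ are the strategies of order $k$. Also, $\mathrm{rk}(S)\le k$ iff round $k+1$ splits no global state.

### 3.3 Upper Bounds

We use Spector's theorem [18]. If a monotone operator on subsets of $\mathbb N$ is arithmetical, then its iteration from $\emptyset$, with unions at limits, reaches the least fixed point by stage $\mathrm{CK}$. This fixed point is $\Pi^1_1$, uniformly in the definition of the operator.

**Theorem 2.** *Let $S$ be an AMAS.*

1. *The relations $\simeq_{\mathrm{CK}}$ and $\simeq_{\mathrm{CK}+1}$ coincide. In particular, $\mathrm{rk}(S)\le\mathrm{CK}$.*
2. *If $S$ is lockstep, then $\mathrm{rk}(S)\le\omega$.*
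3. *If $\varphi$ is an invariance formula and $\mathrm{ord}(S,\varphi)$ is defined, then $\mathrm{ord}(S,\varphi)<\mathrm{CK}$. For such formulas, being defined is a $\Pi^1_1$ property of $(S,\varphi)$.*

*Proof.* (1) Let $N_\alpha$ be the set of triples $(i,x,y)$ such that $x,y$ are views of $i$ and $x\not\simeq_\alpha y$. A set $N$ of triples *separates* $h$ from $h'$ if $(j,\mathrm{view}_j(h),\mathrm{view}_j(h'))\in N\cup N_0$ for some $j$. Put $(i,x,y)$ in $\Theta(N)$ if $N$ separates some history with one of these views from all histories with the other.

The operator $\Theta$ is monotone and arithmetical. We have $\Theta(\emptyset)=N_1$ and $\Theta(N_\alpha)=N_{\alpha+1}$. So its stage $\alpha$ is $N_\alpha$ for $\alpha\ge1$, and Spector's theorem applies.

(2) In a lockstep system each view belongs to finitely many histories. Let $x\simeq_\omega y$, and let $h$ have view $x$. For every $k$, some history with view $y$ is $\equiv_k$-equivalent to $h$. One history serves for infinitely many $k$, and hence for all. By symmetry, $x\simeq_{\omega+1}y$.

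(3) The joint strategies of the coalition form a compact product of finite sets. The winning ones form a closed subset, since a loss is witnessed by one history. Call a finite set $B$ of triples of coalition agents *fatal* if no winning strategy $\sigma$ satisfies $\sigma_i(x)=\sigma_i(y)$ for all $(i,x,y)\in B$. By compactness, fatality is witnessed by finitely many histories, so it is computably enumerable. By compactness again, a winning strategy of order $\alpha$ exists iff every fatal set meets $N_\alpha$.

Extend $\Theta$ by a new element $*$, which is put in $\Theta(N)$ when every fatal set meets $N$. The operator remains monotone and arithmetical. Some order wins iff $*$ belongs to its least fixed point, which is a $\Pi^1_1$ condition. In that case $*$ enters at a stage $\beta+1<\mathrm{CK}$, and order $\beta$ wins. ∎

For invariance formulas, $S\models_{\mathrm{iR}}\varphi$ says that the empty set is not fatal. It is therefore a $\Pi^0_1$ property.

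## 4 Transfinite Knowledge in Finite Systems

We now show that the general bounds are exact. We first turn graphs described by transducers into systems. Then we construct graphs whose hierarchy we can calculate.

### 4.1 From Graphs to Systems

A *graph* $G=(V,(E_c)_c)$ has finitely many edge colours $c$. We always include the converse of each $E_c$ as a colour. The graph is *rational* if $V$ is a regular language and each $E_c\subseteq V^2$ is recognised by a finite transducer. We assume that each transition of a transducer reads or writes exactly one letter.

Let $\approx_0$ relate all vertices. Let $x\approx_{\alpha+1}y$ if, for each colour, the neighbours of $x$ and of $y$ meet the same $\approx_\alpha$-classes. Take intersections at limits. Let $\mathrm{rk}(G)$ be the least $\alpha$ such that $\approx_\alpha$ equals $\approx_{\alpha+1}$. Every bisimulation is contained in every $\approx_\alpha$.

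Given a symmetric colour $\kappa$, let $\mathrm{ord}(G,\kappa)$ be the least $\alpha$, if any, for which some map $V\to\{0,1\}$ is constant on $\approx_\alpha$-classes and differs at the two ends of each $\kappa$-edge.

**Lemma 3 (Realisation).** *From a rational graph $G$ and a symmetric colour $\kappa$ one can compute a plain arena $S_G$ such that:*

1. *$\mathrm{ord}(S_G,\varphi_{\mathrm{safe}})=\mathrm{ord}(G,\kappa)$, where one side is defined iff the other is;*
2. *$S_G\models_{\mathrm{iR}}\varphi_{\mathrm{safe}}$ iff $(V,E_\kappa)$ is bipartite;*
3. *$\mathrm{rk}(S_G)=\mathrm{rk}(G)$, provided that $\mathrm{rk}(G)\ge\omega$.*

*For finite $G$ there is an arena with these properties and without the proviso.*

*Proof.* Add a colour "$=$" for the identity on $V$. The referee secretly picks a colour $c$ and runs its transducer, showing the input to agent 1 and the output to agent 2. From an accepting state it may move to a vertex $f_c$, where both agents observe $\mathit{end}$. Choices are bits. An edge from $f_=$ to $\mathit{fail}$ is enabled by unequal bits, and an edge from $f_\kappa$ to $\mathit{fail}$ by equal bits.

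Instead of picking a colour, the referee may run one of two *decoys*. Decoy $i$ shows the same word to both agents, letter by letter. It then shows one more letter to agent $i$ and stops in a control state $r_i$.

Each history is *running*, *ended* (at some $f_c$) or *failed*, and both agents know which. We treat the three groups separately.

*Failed histories.* They all end in the same vertex, so by induction they are equivalent at every order.

*Running histories.* Identify a view with the word $w$ that has been shown. We claim that $w\simeq_{|w|}w'$ implies $w=w'$. The empty word is recognised by its local state. If $w=ua$ is a view of $i$, then it belongs to a history that ends in control state $r_i$. This history is matched, at order $|u|$, by a history with view $w'$ and the same last vertex. Hence $w'=u'a$, and the other agent's views satisfy $u\simeq_{|u|}u'$. Induction gives $u=u'$.

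Thus $\equiv_\omega$-equivalent running histories have the same two views and the same last vertex. They are then equivalent at every order.

*Ended histories.* Such a history determines a triple $(x,c,y)$ with $(x,y)\in E_c$, and all these triples occur. Identify its two views with $x$ and $y$. We claim that $\simeq_\alpha$ is $\approx_\alpha$ on the ended views of either agent. If this holds for $\alpha$, then
$$(x,c,y)\equiv_\alpha(x',c',y')\iff c=c',\quad x\approx_\alpha x',\quad y\approx_\alpha y'. \tag{1}$$
The claim for $\alpha+1$ follows from (1), using the converse colours for agent 2. The zero and limit cases are immediate.

By (1), and because the triples $(x,=,x)$ are present, the ended histories stabilise exactly at $\mathrm{rk}(G)$. This proves item 3. A joint strategy wins iff both agents use the same map $V\to\{0,1\}$ on ended views and this map differs across all $\kappa$-edges. This proves items 1 and 2.

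For finite $G$, omit the decoys. Let the referee move in one step to a vertex $(x,c,y)$ with observations $x$ and $y$, and from there to $f_c$. Distinct running histories now differ at order $0$, and the rest of the proof is unchanged. ∎

### 4.2 Rational Forests

Trees of descending sequences are the standard examples of high bisimulation rank. To obtain them here, a transducer must compare elements of an arbitrary computable order. If it first ran a Turing machine and then moved, the running time would be visible in the graph. Instead, we move at once and verify the move during later moves. An incorrect move leads to a vertex of finite height, and we arrange that such vertices are available in any case.

A *scale* is a linear order $K=\omega+L$, where $L$ is empty or a computable order on $\mathbb N$, whose largest well-ordered initial segment has a limit type $\Lambda$. We call $\Lambda$ its *height* and identify that segment with $\Lambda$. The rest of $K$ has no least element.

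For a computable limit ordinal $\Lambda$, both $\Lambda$ and $\Lambda+\omega^*$ can be presented as scales of height $\Lambda$, where $\omega^*$ is the reverse of $\omega$. Harrison [19] constructed a computable order whose largest well-ordered initial segment has type $\mathrm{CK}$. It gives a scale of height $\mathrm{CK}$.

**Lemma 4 (Delayed verification).** *For each scale $K$ one can effectively construct a rational directed graph, whose vertices are nonempty words, with a surjection $\mathrm{val}$ onto $K$. The successors of a vertex $x$ have exactly the values below $\mathrm{val}(x)$.*

*Proof.* If $L$ is empty, take the relation $>$ on unary numerals. Otherwise let $[n]$ be a nonempty unary code of $n$. Consider a nondeterministic machine that starts from $[n]$, guesses $m$, checks that $m<_Ln$, and ends with $[m]$. Write its intermediate configurations as words that are not codes, and let $\Rightarrow$ be its one-step relation. Since $<_L$ is transitive,
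$$[n]\Rightarrow^+[m]\iff m<_Ln.$$
A *domino* $u/v$ is a pair of words written on two padded tracks. The dominoes with $u\Rightarrow v$ form a regular language.

A vertex consists of a counter $c\in\mathbb N\cup\{\infty\}$, written in unary or as a special symbol, followed by a nonempty list of arbitrary dominoes
$$u_1/v_1,\ \dots,\ u_k/v_k,$$
where $v_k$ is a code $[n]$. These words form a regular language.

The pairs $(v_j,u_{j+1})$ are the *debts* of the vertex. The *deadline* of a debt is $\infty$ if its two words are equal, and otherwise the length of their longest common prefix. Let $d$ be the minimum of $c$ and all deadlines. The value of the vertex is $d\in\omega$ if $d$ is finite, and $n\in L$ otherwise. Lists with one domino show that all values occur.

A move requires $d>0$. It deletes the first letters of the two words of every debt, unless both are empty. It then does one of the following:

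- **(a)** It replaces $c$ by a smaller finite number.
- **(b)** If $c=\infty$, it keeps $c$ and appends a nonempty list of dominoes from $\Rightarrow$, the last of which has a code as its lower word.

A transducer can do this in one pass. It carries the first letter of $v_j$ to the next domino, and it shifts each track by at most one position. The deletions decrease each finite deadline by one and preserve infinite deadlines.

Suppose that $d$ is finite. Then every successor has a value below $d$. Each $j<d$ is obtained by move (a) with new counter $j$.

Suppose that $d=\infty$. Move (a) gives all finite values. Move (b) gives a finite value unless all new debts consist of equal words. In that case the new dominoes form a derivation $[n]\Rightarrow^+[m]$, and the new value is $m<_Ln$. Every $m<_Ln$ is obtained in this way. ∎

Knowledge follows edges in both directions, so we also need to control predecessors.

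**Lemma 5 (Forests).** *For each scale $K$ one can effectively construct a rational graph $F_K$, with colours $\downarrow$ and $\tau$ and a map $\mathrm{val}$ to $K$, such that:*

1. *$\downarrow$ is the child relation of a forest, and the children of $x$ have exactly the values below $\mathrm{val}(x)$;*
2. *$\tau$ is a symmetric partial matching of roots, and the value pairs of matched roots are exactly the pairs of distinct elements of $K$;*
3. *every value occurs at an unmatched root.*

*Proof.* Let $T$ be the transducer from Lemma 4. We use words in which each letter has an *age*, written in unary after it. The letters of age $0$ form the *live word*. The vertices of $F_K$ are the words whose live word is a vertex of Lemma 4, and they inherit its value.

Let $w\downarrow w'$ if $w'$ arises from $w$ by increasing all ages by one and inserting letters of age $0$, subject to one condition. The letters of ages $1$ and $0$ in $w'$, in their order of occurrence, must be the letters read and written along an accepting run of $T$.

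This relation is rational. The live words of the children of $w$ are exactly the successors of its live word. The parent of a word is unique and shorter, because it is recovered by deleting the live letters and decreasing all ages. This proves item 1. Note that a word without letters of age $1$ is a root.

For each accepting run of $T$, write its letters in order, giving age $0$ to those read and age $2$ to those written. Match this word with the word obtained by exchanging the two ages. This is a rational matching of roots, and item 2 follows from Lemma 4. Words in which all letters have age $0$ give item 3. ∎

The *trail* of a vertex lists the value of its root's partner, if there is one, and then the values on the path from the root to the vertex. Every nonempty finite decreasing sequence occurs as such a path, both without a partner and with any partner value different from its first entry.

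For $v$ in a scale of height $\Lambda$, put $|v|=v$ if $v\in\Lambda$, and $|v|=\Lambda$ otherwise. For $\beta\le\Lambda$, write $x\,Z_\beta\,y$ if the trails of $x$ and $y$ have the same form and become equal when each entry $v$ is replaced by $\min(|v|,\beta)$.

**Lemma 6.** *Let $K,K'$ be scales of height $\Lambda$. In the disjoint union of $F_K$ and $F_{K'}$:*

1. *$Z_\beta\subseteq{\approx_\beta}$ for all $\beta\le\Lambda$;*
2. *$Z_\Lambda$ equals $\approx_\Lambda$;*
3. *within either forest, $Z_\Lambda$ is a bisimulation;*
4. *for $\beta<\Lambda$, both forests meet the same $Z_\beta$-classes.*

*Proof.* (1) The relations $Z_\beta$ decrease. By induction, it suffices to match any step from a $Z_{\beta+1}$-related pair $x,y$ so as to reach a $Z_\beta$-related pair. A step to the parent shortens both trails. A step to the partner exchanges their two entries. For a child of $x$ with value $v$, put $v'=\min(|v|,\beta)$. Then
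$$v'<\min(|\mathrm{val}(x)|,\beta+1)=\min(|\mathrm{val}(y)|,\beta+1),$$
so $y$ has a child with value $v'$.

(2) For $\beta<\Lambda$, we have $|\mathrm{val}(x)|\ge\beta+1$ iff some child $x'$ has $|\mathrm{val}(x')|\ge\beta$. By induction, the property $|\mathrm{val}(x)|\ge\beta$ is invariant under $\approx_\beta$. So $\approx_\Lambda$ preserves $|\mathrm{val}(x)|$.

Parent and partner are partial functions, and $\Lambda$ is a limit. Hence $\approx_\Lambda$ preserves their existence and passes to their values. This gives ${\approx_\Lambda}\subseteq Z_\Lambda$.

(3) Parents and partners are matched as in (1). A child with value in $\Lambda$ is matched by a child with the same value. A child with value outside $\Lambda$ is matched by another such child, which exists because the rest of the scale has no least element.

(4) Given a trail, replace its entries $\ge\beta$ by ordinals $\beta+j$ with $j$ finite, preserving their order. The new trail occurs in both forests. ∎

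### 4.3 Characterisation Results

**Theorem 7.** *For each computable ordinal $\alpha$ there is a plain arena $S$ with*
$$\mathrm{rk}(S)=\mathrm{ord}(S,\varphi_{\mathrm{safe}})=\alpha.$$
*There is also a plain arena of rank $\mathrm{CK}$. Hence the ranks of AMAS are exactly the ordinals $\le\mathrm{CK}$, and the orders of invariance formulas are exactly the ordinals $<\mathrm{CK}$.*

*Proof.* By Lemma 3 and Theorem 2, it suffices to construct suitable graphs.

*Limit ordinals.* Let $K$ be a scale of height $\Lambda$. For $\beta<\Lambda$, two matched roots with values $\beta$ and $\beta+1$ are $Z_\beta$-related but not $Z_\Lambda$-related. By Lemma 6, $\mathrm{rk}(F_K)=\Lambda$, and no order below $\Lambda$ separates all $\tau$-edges. A scale of height $\mathrm{CK}$ thus gives rank $\mathrm{CK}$.

If $K=\Lambda$, assign $1$ exactly to the matched roots whose value exceeds that of their partner. This map is constant on $Z_\Lambda$-classes, so $\mathrm{ord}(F_\Lambda,\tau)=\Lambda$.

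*Infinite successors.* Let $\alpha=\Lambda+k$, with $\Lambda$ a computable limit and $1\le k<\omega$. The graph has two *sides*, built from $F_\Lambda$ and $F_{\Lambda+\omega^*}$. We use three new colours:

- On each side, add a directed path $z_0\to\dots\to z_{k-1}$ of new vertices.
- On each side, add the complete relation on the forest together with $z_0$.
- Join the two copies of $z_{k-1}$ by a symmetric edge of colour $\kappa$.

This graph is rational. Extend each $Z_\beta$ by making the two copies of $z_j$ one class, for every $j$. The proof of Lemma 6(1) still applies, with steps along the complete relations matched by Lemma 6(4). The new vertices and their indices are recognised at finite orders. So $\approx_\Lambda$ still equals $Z_\Lambda$. The restriction of $Z_\Lambda$ to pairs from the same side is a bisimulation, so only pairs from opposite sides can be separated later.

Only the second side has a value outside $\Lambda$. The complete relations therefore separate opposite forest vertices, and the two copies of $z_0$, at order $\Lambda+1$. Following the paths, the copies of $z_j$ are separated at order $\Lambda+j+1$.

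They are not separated earlier. Indeed, the copies of $z_j$ are $\approx_{\Lambda+r}$-equivalent whenever $j\ge r$. This follows by induction on $r$, since for $j\ge r+1$ all neighbours of $z_j$ are new vertices of index at least $r$.

Thus the last separation takes place at $\Lambda+k$, and that is when the two ends of the only $\kappa$-edge are separated. Both rank and order equal $\Lambda+k$.

*Finite ordinals.* For $\alpha=0$ take one isolated vertex. For $\alpha=k\ge1$, take directed paths $x_0\to\dots\to x_{k-1}$ and $y_0\to\dots\to y_k$, with a $\kappa$-edge between $x_0$ and $y_0$.

Induction on $r$ gives $x_j\approx_ry_j$ whenever $j+r\le k-1$. In particular, $x_0\approx_{k-1}y_0$. At order $k$ all vertices are separated: backward paths distinguish different indices, and forward paths distinguish $x_j$ from $y_j$. Both rank and order equal $k$. ∎

**Theorem 8.** *Given an AMAS and an invariance formula, it is $\Pi^1_1$-complete whether knowledge of some order wins. Hardness holds for plain arenas that satisfy $\varphi_{\mathrm{safe}}$ under perfect recall.*

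*Proof.* Membership is Theorem 2(3). For hardness, recall that it is $\Pi^1_1$-complete whether a given computable linear order $L$ on $\mathbb N$ is a well-order [20]. Form the scale $K=\omega+\omega\cdot L$, in which each element of $L$ is replaced by a copy of $\omega$. Apply Lemma 3 to $F_K$ and $\tau$. A matching is bipartite, so the coalition wins with perfect recall.

If $L$ is a well-order, then some order wins, by the limit case of Theorem 7. Otherwise two matched roots have values outside the well-ordered segment of $K$. They are bisimilar by Lemma 6(3), so no order wins. ∎

## 5 Transfinite Knowledge and iR-Ability

In Section 4, knowledge of high order serves to break a symmetry. A perfect-recall strategy can break the same symmetry by other means. We now show that transfinite knowledge can also determine whether *any* perfect-recall strategy wins.

### 5.1 Preludes and Continuations

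A *prelude* $P$ is an arena with only free edges and with three distinguished sinks $f_0,f_1,f_2$. Both agents observe $\mathit{end}$ at these sinks and nowhere else. No proposition holds in $P$.

A *continuation* $\Gamma$ is an arena with entry vertices $f_0,f_1,f_2$, at which both agents observe $\mathit{end}$. We write $P;\Gamma$ for the arena obtained by gluing the two along these vertices. The prelude sets up the knowledge with which the agents enter $\Gamma$.

To compare preludes $P$ and $P'$, form the arena that first announces to both agents which of them will be run, and identifies their corresponding sinks.

**Definition 5 (Agreement).** Two preludes *agree at order $\alpha$* if, in this arena, every ended history of either one is $\equiv_\alpha$-equivalent to an ended history of the other.

### 5.2 Dependence of Ability on Knowledge

**Theorem 9.** *There is a finite continuation $\Gamma$ such that, for $\varphi=\langle\!\langle1,2\rangle\!\rangle\mathrm{FG}\neg p$:*

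1. *if $P$ and $P'$ agree at order $\mathrm{CK}$, then $P;\Gamma\models_{\mathrm{iR}}\varphi$ iff $P';\Gamma\models_{\mathrm{iR}}\varphi$;*
2. *for every $\alpha<\mathrm{CK}$, there are preludes $P,P'$ that agree at order $\alpha$, with $P;\Gamma\models_{\mathrm{iR}}\varphi$ and $P';\Gamma\not\models_{\mathrm{iR}}\varphi$.*

*Proof.* At $f_0$ the play stops. At $f_i$ with $i\in\{1,2\}$, agent $i$ is the *senior* and the other agent is the *junior*. Choices are bits. The referee secretly starts one of three tests, in which it shows the letters $a$ and $\#$.

- **Naming.** It picks an agent and shows it the letter $a$ for as long as the agent chooses $0$. Each letter causes a visit to $p$.
- **Termination.** It picks an agent and shows it letters at will, except that $\#$ requires the agent to choose $1$. Each $\#$ causes a visit to $p$.
- **Inheritance.** It shows a word $a^n\#$ to the senior alone, where $\#$ requires the senior to choose $1$. It then shows letters to both agents simultaneously, where $\#$ requires the junior to choose $1$. Whenever, in this second phase, the junior chooses $1$ and the senior chooses $0$, it may move to a sink where $p$ holds.

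A visit to $p$ in the first two tests is a vertex whose only outgoing edge is free and unobserved, so the play cannot remain there. The proposition $p$ holds nowhere else.

Write $x\rhd y$ if some ended history gives view $x$ to the senior and view $y$ to the junior. We prove that
$$P;\Gamma\models_{\mathrm{iR}}\varphi\iff\text{there is no infinite chain }x_0\rhd x_1\rhd\cdots. \tag{2}$$

An agent's choice in $\Gamma$ depends only on its ended view and on the word shown since. Say that an ended view $x$ *claims* a nonempty sequence $(n_1,\dots,n_k)$ if, starting from $x$, the agent chooses $1$ after $a^{n_1}\#\cdots\#a^{n_j}$ for every $j\le k$. The three tests show that a strategy wins iff the following hold for all views that occur at $f_1$ or $f_2$.

- **(i)** Each view claims some sequence of length one.
- **(ii)** No view claims all nonempty prefixes of an infinite sequence.
- **(iii)** If $x\rhd y$, $x$ claims $(n)$, and $y$ claims $s$, then $x$ claims $(n)\cdot s$.

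Suppose that there is an infinite chain, and that (i) and (iii) hold. Choose $n_j$ such that $x_j$ claims $(n_j)$. By induction on $k-j$, the view $x_j$ claims $(n_j,\dots,n_k)$. So $x_0$ violates (ii).

Conversely, suppose that there is no infinite chain. Number the ended views of both agents injectively. From $x$, let the agent choose $1$ after $a^{n_1}\#\cdots\#a^{n_k}$ iff $n_1,\dots,n_k$ are the numbers of a chain that starts with $x$. This satisfies (i)–(iii), which proves (2).

(1) Let $P$ and $P'$ agree at order $\mathrm{CK}$, and let $P$ have an infinite chain. Its first view is $\simeq_{\mathrm{CK}}$-equivalent to a view of $P'$. By Theorem 2(1), equivalent views have the same $\equiv_{\mathrm{CK}}$-classes of histories. Equivalent histories have the same senior and equivalent junior views. So the chain can be copied into $P'$, one step at a time. Now use symmetry and (2).

(2) Take a computable limit $\Lambda>\alpha$. Apply the construction of Lemma 3 to $F_\Lambda$ and to $F_{\Lambda+\omega^*}$, omitting the colour $\tau$ and the edges to $\mathit{fail}$. Use $f_0,f_1,f_2$ for the identity, for $\downarrow$, and for its converse.

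By Lemma 6(1) and 6(4), each vertex of either forest is $\approx_{\alpha+1}$-equivalent to a vertex of the other. Omitting a colour preserves this. By equation (1), the two preludes agree at order $\alpha$.

A $\rhd$-chain descends through the forest while alternating between the agents. There is no infinite one in $F_\Lambda$, and there is one in $F_{\Lambda+\omega^*}$. The result follows from (2). ∎

The objective in Theorem 9 cannot be replaced by an invariant. The argument is the unravelling familiar from tree duality [21].

**Proposition 10.** *Let $\Gamma$ be a continuation and $\varphi=\langle\!\langle1,2\rangle\!\rangle\mathrm G\neg p$. Suppose that the truth of $P;\Gamma\models_{\mathrm{iR}}\varphi$ is the same for any two preludes that agree at order $\mathrm{CK}$. Then it is the same for any two preludes that agree at every finite order.*

*Proof.* A prelude $P$ gives a bipartite graph $B(P)$. Its vertices are the ended views, and each ended history gives an edge coloured by its sink. To win, the coalition must assign a strategy for $\Gamma$ to each vertex so that each edge receives a winning pair. Such assignments can be pulled back along homomorphisms that preserve colours and agents. By compactness, a losing graph has a finite connected losing subgraph.

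Let $P;\Gamma$ be losing, and choose such a subgraph $B$ of $B(P)$. Let $U$ be the tree of finite walks in $B$ from a fixed vertex. Both $B$ and $U$ have rational edge relations, so both are graphs of preludes. The endpoint map is a surjective bisimulation from $U$ to $B$, so these preludes agree at all orders. By assumption $U$ is losing. Hence some finite subtree $U_0$ is losing.

The tree $U_0$ maps into $B(P)$. Suppose that it has $k$ edges and that $P'$ agrees with $P$ at order $k$. Match the image of one edge in $B(P')$, and extend this outwards using Definition 3, losing one order at each step. This maps $U_0$ into $B(P')$, so $P';\Gamma$ is losing. The converse is symmetric. ∎

## 6 Finite Stabilisation

A verification tool can perform only finitely many rounds. It would be useful to recognise the systems on which finitely many suffice, and to conclude something about perfect recall on those systems. Neither is possible in general, even in lockstep.

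### 6.1 Deciding Stabilisation

We use the following theorem of Kari [15]. Let $Q$ be a finite set containing $0$, and let $f:Q^2\to Q$ satisfy $f(0,a)=f(a,0)=0$. Define $F$ on $Q^{\mathbb Z}$ by $F(u)_t=f(u_{t-1},u_t)$. It is $\Sigma^0_1$-complete whether $F$ is *nilpotent*, that is, whether some $F^N$ sends every configuration to the zero configuration.

**Theorem 11.** *It is $\Sigma^0_1$-complete whether a plain AMAS has finite rank. Hardness holds for lockstep systems with two agents in total, each with a single choice at every state.*

*Proof.* Membership follows by computing the iterates of Proposition 1. For hardness, extend $F$ to finite words $u_1\cdots u_n$ by setting $u_0=0$. We regard $0$ as the last letter of the empty word.

Apart from its initial state, each agent has local states consisting of a *phase* in $\mathbb Z_3$, a letter of $Q$, and a bit that flips at every step. The first step gives the agents any two different phases, the letter $0$ and the bit $0$. Phases never change afterwards. The *sender* is the agent whose phase is one less than that of the other.

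In each later step, the sender's letter changes from $a$ to an arbitrary $a'$, and the other agent's letter becomes $f(a,a')$. Each global step is a separate event owned by both agents. Each agent always selects all events available at its local state.

The non-initial views are the triples $x=(i,q,u)$ with $i\in\{1,2\}$, $q\in\mathbb Z_3$ and $u\in Q^*$. Each $x$ is the sender's view in exactly one history. In that history, the other view is
$$\Phi(x)=(3-i,\ q+1,\ F(u)).$$

*Suppose that $F$ is not nilpotent.* Let the *lifetime* of $x$ be the least $r$ such that $F^r(u)$ ends in $0$. It is finite, since zeros spread from the left. For each $N$, some configuration has a nonzero cell after $N$ steps. The $N+1$ initial cells on which it depends form a word of lifetime greater than $N$. So lifetimes are unbounded.

The last global state determines the sender. Hence $x\simeq_{k+1}y$ implies $\Phi(x)\simeq_k\Phi(y)$, and $\simeq_\omega$-equivalent views have equal lifetimes. Thus $\equiv_\omega$ has infinitely many classes, and the rank is not finite.

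*Suppose that $F^N$ is constantly zero.* Call $x$ a *root* if $u\in0^*$. The *children* of a view $x$ are the non-roots $y$ with $\Phi(y)=x$. This defines a forest of depth at most $N$. On roots, $\Phi^6$ is the identity.

The *shape* of a view consists of its agent, its last local state, whether it is a root, and the set of shapes of its children. Since the depth is bounded, there are finitely many shapes. Let $x\,R\,x'$ if $\Phi^r(x)$ and $\Phi^r(x')$ have the same shape for every $r\ge0$. These sequences have period $6$ from position $N$ on, so $R$ has finitely many classes.

Let $x\,R\,x'$. Clearly $\Phi(x)\,R\,\Phi(x')$. If $\Phi(y)=x$, then there is a $y'$ with $\Phi(y')=x'$ and $y\,R\,y'$. For a non-root $y$, take a child of $x'$ with the same shape. For a root $y$, take $\Phi^5(x')$.

So every history with view $x$ is matched by one with view $x'$ whose other view is also $R$-related. Induction gives $R\subseteq{\simeq_k}$ for all $k$. The number of $\equiv_k$-classes is therefore bounded independently of $k$, and the rank is finite. ∎

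In particular, no computable function of a plain system bounds its rank in all cases where that rank is finite.

### 6.2 Model Checking Stable Systems

The next construction gives the agents growing tori as their epistemic models. All points of these tori look alike at every order, apart from the current local state. Nevertheless, the agents can be forced to tile large squares.

**Theorem 12.** *Deciding $S\models_{\mathrm{iR}}\varphi_{\mathrm{safe}}$ is $\Pi^0_1$-complete for plain lockstep arenas of rank $0$. This holds even if the vertices, observations and free edges are fixed, and only the choices and guards vary.*

*Proof.* Membership was noted after Theorem 2. We reduce from the problem of whether a finite set of Wang tiles tiles the plane, which is $\Pi^0_1$-complete [22].

*Dynamics.* We first describe one coordinate. At each step agent $i$ receives a bit $a_i$. It also observes whether the step is the first, a later even one, or a later odd one. The referee stores these observations and two hidden values $\delta\in\{-1,0,1\}$ and $\eta\in\{0,1\}$.

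The first step picks any values with $a_2-a_1\equiv\delta+\eta\pmod2$. A later step picks new bits, keeps $\eta$, and replaces $\delta$ by $\delta'=2\delta+a_2-a_1$. It is allowed only if $|\delta'|\le1$.

After $t\ge1$ steps, put $m=2^{t-1}$. Read the bits of agent $i$, most significant first, as $s_i\in\mathbb Z_{2m}$. By induction,
$$s_2=s_1+\delta+m\eta\quad\text{in }\mathbb Z_{2m}. \tag{3}$$

Every non-initial view of either agent is compatible with every pair $(\delta,\eta)$. For the first step this is clear. For a later step, $\delta'$ and one of the new bits determine the other bit by parity. They then determine $\delta=(\delta'-a_2+a_1)/2\in\{-1,0,1\}$, and induction applies.

The other agent's last bit is determined by one's own observation and the hidden values. So the set of vertices that an agent considers possible depends only on its current observation.

Run two independent coordinates in lockstep, and add the sink $\mathit{fail}$. The last property still holds, so the rank is $0$. At time $t$ the views are the points of $\mathbb Z_{2m}^2$, and (3) holds for vectors $\delta$ and $\eta$.

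*Guards.* A choice consists of a tile and bits $b_1,b_2,z_1,z_2,z_3$, where the number of ones among $z_1,z_2,z_3$ is not exactly two. Let $e_1,e_2$ be the unit vectors. The edge to $\mathit{fail}$ is enabled when the two choices violate the applicable line of this table.

| Hidden $(\delta,\eta)$ | Requirement |
|---|---|
| $(0,0)$ | The choices are equal. |
| $(e_j,0)$ | The bits $b_{3-j}$ agree. Agent 1 has $z_j=1$ iff the bits $b_j$ differ. If they do not differ, the tiles match in direction $j$. |
| $(e_1-e_2,0)$ | The bits $z_3$ agree. |
| $(0,e_j)$ | The bits $b_j$ differ. |

By the first line, a winning strategy amounts to one labelling of $\mathbb Z_{2m}^2$ for each $m=2^{t-1}$, subject to the other lines.

*From a tiling to a strategy.* Represent coordinates by $0,\dots,2m-1$. Let $b_j$ say whether coordinate $j$ is at least $m$. Let $z_j$, for $j=1,2$, say whether that coordinate is $-1$ modulo $m$. Let $z_3$ say whether the sum of the coordinates is $-2$ modulo $m$. Repeat one correctly tiled $m\times m$ square in all four quarters. All requirements hold.

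*From a strategy to a tiling.* Fix $m$. For $j=1,2$, the bits $b_j$ and $z_j$ depend only on coordinate $j$. The bit $z_3$ depends only on the sum of the coordinates. Let $Y_1,Y_2,Y_3\subseteq\mathbb Z_{2m}$ be the sets where $z_1,z_2,z_3$ equal $1$.

For $j=1,2$, the set $Y_j$ records the changes of $b_j$, and adding $m$ flips $b_j$. Hence $Y_j+m=Y_j$, and $Y_j$ has an odd number of elements in $\{0,\dots,m-1\}$. So $|Y_j|\equiv2\pmod4$.

Let $x\in Y_1$ and $y,y'\in Y_2$. The restriction on choices, applied at the point $(x,y)$, gives $x+y\in Y_3$. Applied at $(x+y-y',y')$, it gives $x+y-y'\in Y_1$. Thus $Y_1$ is a union of cosets of the subgroup $H$ generated by $Y_2-Y_2$.

The size of $H$ is a power of two that divides $|Y_1|$. Therefore $|Y_2|\le|H|\le2$. By symmetry, $|Y_1|\le2$. Each of the two sets consists of two points at distance $m$, so the labelling contains a correctly tiled $m\times m$ square. Since $m$ is unbounded, the tiles tile the plane by compactness. ∎

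In these arenas, every coalition strategy of every order is memoryless. Whether such a strategy wins is decidable, while perfect-recall ability is not.

## 7 Conclusions

We have determined how far the knowledge hierarchy behind the subset construction extends. In finite asynchronous systems it can close at any ordinal up to $\omega_1^{\mathrm{CK}}$, compared with at most $\omega$ in lockstep. For invariance objectives, the orders that coalitions need are exactly the computable ordinals. For one fixed game with objective $\mathrm{FG}\neg p$, perfect-recall ability depends on the entire hierarchy.

These results also limit what repetition can do for the method of [1]. One cannot decide whether the repetition will stop after finitely many rounds. If it does stop, failure to find a strategy still does not refute perfect-recall ability. A complete procedure therefore needs restrictions on the system that go beyond stabilisation.
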